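# How Far Can the Knowledge Gradient Algorithm Be Improved?

Claude

*Autonomous unpublished manuscript*

## Abstract

The knowledge gradient (KG) algorithm for best arm identification misses the optimal rate of posterior convergence. Yang, Gao and Ho proposed to repair it by changing its terminal reward, and stated that the resulting iKG algorithm is rate optimal. We prove that, when the look ahead is computed exactly, changing the reward cannot improve the rate at all. For rewards based on regret, neither can solving the dynamic program $t/\log t$ steps ahead in round $t$. With $k$ arms, all these policies lose a factor $(1/2-o(1))\sqrt k$ on one common instance, and this constant is sharp. A batch look ahead of depth $t$ loses at most a factor 4. We then show that iKG, whose look ahead is approximate, is not rate optimal even for two arms. Its worst-case loss is $(2^{4/3}/9+o(1))k^{2/3}$, which exceeds that of KG. Its extension to $\epsilon$-good arms can lose an unbounded factor with three arms.

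## 1 Introduction

In best arm identification (BAI), an agent samples $k$ noisy arms in order to find the one with the largest mean. The KG algorithm [2, 3] acts as though the next sample were the last one, and as though the agent would then be paid the mean of the selected arm. Its limiting allocation [4, 5] differs from the one that gives the optimal rate of posterior convergence [6, 7]. That optimal allocation is attainable by algorithms designed around its balance equations [8].

Yang, Gao and Ho [1] attribute the shortfall of KG to its reward. They pay the agent 1 for a correct selection and 0 otherwise, approximate the one-step improvement, and obtain the improved knowledge gradient (iKG). Their Theorem 1 states that iKG attains the optimal rate. We ask how much a better reward can achieve, and how much iKG does achieve.

**Contributions.** We prove a lower bound for exact look ahead with any reward in a broad class. For the mean reward, the 0-1 reward and other functions of the regret, it covers every planning depth up to $t/\log t$. When the second best arm is unique, none of these policies has a better rate than KG (Theorem 1). The range of depths is sharp up to the logarithm (Proposition 2).

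We then determine the worst case of iKG, including its leading constant (Theorem 2). With equal variances, iKG loses at most a factor 4, a real gain over KG. In general it loses a factor of order $k^{2/3}$, against $k^{1/2}$ for KG. Propositions 3 and 4 show that Theorems 1 and 2 of [1] are false as stated.

The closest work to Theorem 1 is the analysis of KG by Ryzhov [4] and by Li and Gao [5], which treats the mean reward at depth one. Myopic rules for the 0-1 reward appear in [9], and Peng and Fu [10] study the sampling ratios of such rules. The new features here are general rewards and growing depth, where no formula for the index is available. Valuing a batch of samples while taking only one is an idea of Frazier and Powell [11]. Komiyama [12] gives a negative result for the full-horizon Bayes policy under a different criterion, frequentist simple regret.

## 2 Exact Look Ahead and its Limitations

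Arm $i$ gives independent $\mathcal N(\mu_i,\sigma_i^2)$ samples, with $\sigma_i$ known and $\mu_1>\mu_2\ge\dots\ge\mu_k$. Put
$$\Delta_j=\mu_1-\mu_j\ \ (j\ge2),\qquad \Delta_1=\Delta_2,\qquad x_i=\sigma_i/\Delta_i .$$
Each arm is first pulled $n_0\ge1$ times. After $t$ pulls in total, arm $i$ has count $T_{t,i}$ and sample mean $\mu_{t,i}$. As in [1], the prior is non-informative. The posterior variables are therefore independent, with $\theta_i\sim\mathcal N(\mu_{t,i},s_{t,i})$ and $s_{t,i}=\sigma_i^2/T_{t,i}$. We drop the subscript $t$ when it is clear.

Let $I_t^*$ be the arm with the largest sample mean, and let $e_t$ be the posterior probability that it is not the best. Define
$$\Gamma(w)=\min_{j\ge2}\frac{\Delta_j^2}{2(\sigma_1^2/w_1+\sigma_j^2/w_j)},$$
with $\Gamma(w)=0$ if some $w_i=0$. For any algorithm, almost surely,
$$-\tfrac1n\log e_n-\Gamma(T_n/n)\to0. \tag{1}$$
Indeed, $e_n$ is within a factor $k$ of $\max_{j\ne I_n^*}\mathbb P(\theta_j>\theta_{I_n^*})$. If every arm is pulled infinitely often, (1) follows from the strong law and the normal tail estimate. Otherwise both terms tend to zero.

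The optimal rate is thus the maximum $\Gamma^*$ of $\Gamma$ on the simplex. Its maximizer $w^*$ is positive and satisfies [6]
$$w_1^2/\sigma_1^2=\sum_{j\ge2}w_j^2/\sigma_j^2. \tag{2}$$
We call $\rho_n=\Gamma^*/\Gamma(T_n/n)$ the *slowdown* of an algorithm. It is the factor by which the algorithm needs more samples than the optimal allocation to reach the same posterior error.

Under KG, $T_n/n$ converges almost surely to $w^{\rm KG}=x/\sum_ix_i$ [4, 5]. Write $\Gamma^{\rm KG}=\Gamma(w^{\rm KG})$.

**Proposition 1.** *On every instance, $\Gamma^*/\Gamma^{\rm KG}\le\frac12\sqrt{k-2}+\sqrt2$. For $k\ge7$, the instance with unit variances, $\Delta_2=1$ and $\Delta_3=\dots=\Delta_k=\frac12\sqrt{k-2}$ has $\Gamma^*/\Gamma^{\rm KG}\ge\frac12\sqrt{k-2}$.*

Now suppose that selecting arm $a$ earns a measurable reward $r(a,\theta)$. Define the loss and the regret by
$$L(a,\theta)=\max_b r(b,\theta)-r(a,\theta),\qquad R_a(\theta)=\max_i\theta_i-\theta_a .$$
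We call the reward *admissible* if there are $c,C,p>0$ such that
$$c\min\{1,R_a(\theta)\}^p\le L(a,\theta)\le C(1+\|\theta\|)^p\,\mathbf 1\{R_a(\theta)>0\}.$$
No continuity or symmetry is required, so rank-based rewards and arm-dependent penalties are allowed. An admissible reward is *regret-based* if $L(a,\theta)=\ell(R_a(\theta))$ with $\ell$ nondecreasing. Both rewards discussed in [1], the mean reward and the 0-1 reward, are regret-based.

In round $t$, an *exact look-ahead policy of depth $m_t$* considers plans of $m_t$ further pulls, followed by the Bayes selection. It makes the first pull of a plan with the least expected loss, and then plans again. Ties are broken arbitrarily. There are two versions.

- In the *adaptive* version, all adaptive plans are allowed, so the policy solves the $m_t$-step dynamic program.
- In the *batch* version, a plan gives all $m_t$ pulls to one arm.

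Both reduce to KG for the mean reward and $m_t=1$.

**Theorem 1.** *Assume $k=2$ or $\mu_2>\mu_3$. Consider an adaptive or batch exact look-ahead policy such that either*

*(a) the reward is regret-based and $m_t\le t/\log t$ for large $t$, or*

*(b) the reward is admissible and $m_t\le\sqrt t/\log^2t$ for large $t$.*

*Almost surely, either $\min_iT_{n,i}/n\to0$ or $T_n/n\to w^{\rm KG}$. Hence*
$$\lim_{n\to\infty}-\tfrac1n\log e_n\in\{0,\Gamma^{\rm KG}\}.$$
*In particular, all these policies have $\liminf\rho_n\ge\frac12\sqrt{k-2}$ on the instance of Proposition 1. In case (a), the same holds if plans end by selecting the largest posterior mean, as in [1].*

The reason is that a short plan has value only on the rare event that it reverses the selection. The probability of that event outweighs every feature of the reward. Linear depth removes the obstruction.

**Proposition 2.** *The batch policy with the mean reward and $m_t=t$ has $\limsup\rho_n\le4$ almost surely on every instance.*

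## 3 Worst Case of the Improved Knowledge Gradient

By Theorem 1, any gain of iKG over KG must come from its approximations. We define iKG together with its variant iKG-$\epsilon$; the case $\epsilon=0$ is iKG. With $b=I_t^*$ and $j\ne b$, let
$$\hat d_j=|\mu_{t,b}-\mu_{t,j}-\epsilon|,\qquad S_j=s_b+s_j,\qquad f_j(u)=e^{-\hat d_j^2/(2S_j)}-e^{-\hat d_j^2/(2(S_j-u))}.$$
The indices in Propositions 3 and 4 of [1] are exactly
$$\mathrm{iKG}_{t,j}=f_j(u_j),\qquad \mathrm{iKG}_{t,b}=\sum_{j\ne b}f_j(u_b),$$
where
$$u_i=\frac{\sigma_i^2}{T_i}-\frac{\sigma_i^2}{T_i+1}-\frac{\sigma_i^2}{(T_i+1)^2}=\frac{\sigma_i^2}{T_i(T_i+1)^2}.$$
The algorithm pulls an arm with the largest index. Since $u_i$ has order $T_i^{-3}$, the resulting balance is cubic, whereas (2) is quadratic.

**Proposition 3.** *Under iKG, almost surely, every limit point $w$ of $T_n/n$ satisfies*
$$\max_{j\ge2}\frac{w_j^3}{\sigma_j^2}\le\frac{w_1^3}{\sigma_1^2}\le\sum_{j\ge2}\frac{w_j^3}{\sigma_j^2}. \tag{3}$$
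*Consequently, $\liminf\rho_n>1$ on every instance with $k=2$ and $\sigma_1\ne\sigma_2$, and on every instance with $k\ge3$ and equal variances.*

For example, with two arms and $(\sigma_1,\sigma_2)=(8,1)$, iKG samples in the ratio $4:1$. The optimal ratio is $8:1$, and KG attains it. The proof in [1] replaces a finite difference by a derivative in $T_i$. The step of that difference is $1/(T_i+2)$, which depends on the arm and does not cancel when arms are compared.

**Theorem 2.** *Let $K=k-1\ge1$ and $\gamma=2^{4/3}/9$. The following hold almost surely for iKG.*

*(a) On every instance, $\limsup\rho_n\le\gamma K^{2/3}+2K^{1/3}+1$. With equal variances, $\limsup\rho_n\le4$.*

*(b) On some instance with distinct means, $\liminf\rho_n\ge\gamma K^{2/3}$.*

*(c) On some instance with distinct means, $\limsup-\frac1n\log e_n\le2K^{-1/3}\,\Gamma^{\rm KG}$.*

The examples have one noisy best arm and $K$ nearly identical competitors. We show that sampling noise separates the competitors' terms in the index of the best arm, so that one term dominates the sum. The allocation then settles near the lower end of (3).

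## 4 A Variant Problem of BAI

In $\epsilon$-good arm identification, the target is the set $\{i:\mu_i>\mu_1-\epsilon\}$. Let $e_n^\epsilon$ be the posterior probability that the set computed from the sample means is wrong. Theorem 2 of [1] states that iKG-$\epsilon$ attains the rate
$$\Gamma^\epsilon=\max_w\min_{j\ge2}\frac{(\Delta_j-\epsilon)^2}{2(\sigma_1^2/w_1+\sigma_j^2/w_j)},$$
and that no algorithm exceeds it. Comparisons that do not involve the best arm are known to matter in this problem [13, 14]. They make both statements fail by unbounded factors.

**Proposition 4.** *Let $\epsilon=1$ and $0<\delta\le1/4$. On both instances below, equal allocation has $\liminf-\frac1n\log e_n^\epsilon\ge\delta^2/12$ almost surely.*

*(a) If $\mu=(0,-\delta,-1+\delta)$ and $\sigma=(1,1,1)$, then iKG-$\epsilon$ has $\limsup-\frac1n\log e_n^\epsilon\le2\delta^4$ almost surely.*

*(b) If $\mu=(0,-\delta,-1-2\delta)$ and $\sigma=(1/\delta,1,1)$, then $\Gamma^\epsilon\le2\delta^4$.*

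## 5 Numerical Examples

The instances of Theorem 2 have $\sigma_1=\sigma$ and $\sigma_j=1$ for $j\ge2$. In the limit of the construction, the slowdowns of KG and iKG are respectively
$$\frac{(\sigma+1)(\sigma+K)}{(\sigma+\sqrt K)^2}\qquad\text{and}\qquad\frac{(\sigma^{4/3}+1)(\sigma^{2/3}+K)}{(\sigma+\sqrt K)^2}.$$
The table evaluates these formulas. It does not report simulations.

| $k$ | $\sigma$ | KG | iKG |
|---|---|---|---|
| 2 | 8 | 1.00 | 1.05 |
| 17 | 8 | 1.50 | 2.36 |
| 65 | 64 | 1.60 | 3.97 |
| 1025 | 64 | 7.67 | 29.00 |

## 6 Conclusion

The rate of exact look ahead is limited by its depth, and a different reward does not help. The approximations in iKG give a bounded slowdown for equal variances, but raise the general worst case from order $k^{1/2}$ to order $k^{2/3}$. Our results concern the posterior rate, which is the criterion of [1]. We leave open whether case (b) of Theorem 1 extends to nearly linear depth, and we make no claim about the feasible arm result of [1].

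## References

[1] L. Yang, S. Gao, C. P. Ho. Improving the knowledge gradient algorithm. *NeurIPS*, 2023.

[2] S. S. Gupta, K. J. Miescke. Bayesian look ahead one-stage sampling allocations for selection of the best population. *J. Statist. Plann. Inference*, 1996.

[3] P. I. Frazier, W. B. Powell, S. Dayanik. A knowledge-gradient policy for sequential information collection. *SIAM J. Control Optim.*, 2008.

[4] I. O. Ryzhov. On the convergence rates of expected improvement methods. *Oper. Res.*, 2016.

[5] Y. Li, S. Gao. On the finite-time performance of the knowledge gradient algorithm. arXiv:2206.06847.

[6] P. Glynn, S. Juneja. A large deviations perspective on ordinal optimization. *Winter Simulation Conference*, 2004.

[7] C. Qin, D. Klabjan, D. Russo. Improving the expected improvement algorithm. *NeurIPS*, 2017.

[8] Y. Chen, I. O. Ryzhov. Complete expected improvement converges to an optimal budget allocation. *Adv. Appl. Probab.*, 2019.

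[9] S. E. Chick, J. Branke, C. Schmidt. Sequential sampling to myopically maximize the expected value of information. *INFORMS J. Comput.*, 2010.

[10] Y. Peng, M. C. Fu. Myopic allocation policy with asymptotically optimal sampling rate. *IEEE Trans. Automat. Control*, 2017.

[11] P. I. Frazier, W. B. Powell. Paradoxes in learning and the marginal value of information. *Decision Analysis*, 2010.

[12] J. Komiyama. Suboptimal performance of the Bayes optimal algorithm in frequentist best arm identification. arXiv:2202.05193.

[13] B. Mason, L. Jain, A. Tripathy, R. Nowak. Finding all $\epsilon$-good arms in stochastic bandits. *NeurIPS*, 2020.

[14] A. Al Marjani, T. Kocák, A. Garivier. On the complexity of all $\varepsilon$-best arms identification. *ECML PKDD*, 2022.

## A Proof of Proposition 1

Put $N^*=1/(2\Gamma^*)$ and $T^*=N^*w^*$. By homogeneity of $\Gamma$, the vector $T^*$ has the least total, namely $N^*$, among positive vectors satisfying
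$$\sigma_1^2/T_1^*+\sigma_j^2/T_j^*\le\Delta_j^2\qquad(j\ge2). \tag{4}$$
In particular, $T_i^*\ge x_i^2$ for every $i$, so $\sum_ix_i^2\le N^*$.

Direct substitution gives
$$\frac1{2\Gamma^{\rm KG}}=P\sum_ix_i,\qquad P=\max_{j\ge2}\Big(\frac{\sigma_1\Delta_2}{\Delta_j^2}+\frac{\sigma_j}{\Delta_j}\Big).$$
Let $j$ attain the maximum. By (4) and Cauchy–Schwarz, $T_1^*+T_j^*\ge(\sigma_1+\sigma_j)^2/\Delta_j^2\ge P^2$. With $Q^2=\sum_{i\ne1,j}x_i^2$, we get $N^*\ge P^2+Q^2$. Therefore
$$P\sum_ix_i\le P(x_1+x_j)+\sqrt{k-2}\,PQ\le\big(\sqrt2+\tfrac12\sqrt{k-2}\big)N^*.$$

For the stated instance, let $D=\frac12\sqrt{k-2}>1$. Then $P=2$ and $\sum_ix_i=2+4D$. The vector with entries $2,2$ and then $1/(D^2-\frac12)$ satisfies (4). Hence
$$\frac{\Gamma^*}{\Gamma^{\rm KG}}\ge\frac{1+2D}{1+D^2/(D^2-\frac12)}\ge D.$$
The last inequality is equivalent to $2D^2-D-1\ge0$. ∎

## B Proof of Theorem 1

The main step is a deterministic statement about a single decision.

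**Lemma 1.** *Under the assumptions of Theorem 1, fix $c_0,\eta\in(0,1)$. If $t$ is large enough, $(\mu_{t,i})_i$ is close enough to $\mu$, and $\min_iT_{t,i}\ge c_0t$, then the arm $i$ pulled in round $t$ satisfies*
$$T_{t,i}/x_i\le(1+\eta)\min_jT_{t,j}/x_j.$$

*Proof.* Let $\hat\Delta_j=\mu_{t,1}-\mu_{t,j}$ for $j\ge2$, and $\hat\Delta_1=\hat\Delta_2$. We may assume $\hat\Delta_2/\hat\Delta_j\le\beta$ for all $j\ge3$, with a fixed $\beta\in(0,1)$. Put $y_i=T_i\hat\Delta_i/\sigma_i$ and $M=\min_iy_i$. Since $\eta$ is arbitrary and $\hat\Delta_i/\Delta_i$ is as close to 1 as we wish, it suffices to show that no arm with $y_i\ge(1+\eta)M$ is pulled.

Write $m=m_t$, $\Lambda=M^2/(2m)$ and $\omega=t^2/m^2$. Let $\delta_0=t^{-1/2}\log t$. Take $\delta=t^{-2}$ in case (a) and $\delta=\delta_0$ in case (b). Then
$$\Lambda\asymp m\omega,\qquad \log t=o(\omega),\qquad \delta\Lambda=o(\omega). \tag{5}$$
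The positive constants $c,C$ below may change from line to line. They and all error terms are uniform in the state, the depth and the plan.

Probabilities in this proof refer to the predictive law used for planning. At the end of a plan, let $\mu_i'$ be the posterior means, let $D_a=\mu_a'-\mu_1'$ for $a\ge2$, and let $\bar L_a$ be the posterior expected loss of arm $a$. If $\hat a$ is the selected arm, put $g=\bar L_1-\bar L_{\hat a}$. By the tower property, $\mathbb E\bar L_1$ does not depend on the plan. The policy therefore maximizes $W_i$, the supremum of $\mathbb Eg$ over plans that begin with arm $i$.

*Step 1: at most one challenger matters.* A planned pull of arm $i$ adds to its posterior mean a conditionally centered normal increment of variance at most $v_i=\sigma_i^2/T_i^2$. We use the standard exponential martingale bound: a sum of such increments with total conditional variance at most $V$ exceeds $z>0$ with probability at most $e^{-z^2/(2V)}$.

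Let $\xi_i=(\mu_i'-\mu_{t,i})/\hat\Delta_i$ and $\kappa=(1-\beta)/4$, and define
$$B=\Big\{\sum_i|\xi_i|\ge1+\kappa\Big\}.$$
Each of the $2^k$ sums $\sum_i\pm\xi_i$ has total conditional variance at most $m/M^2$. Hence $\mathbb P(B)\le2^ke^{-(1+\kappa)^2\Lambda}$. Since $|g|\le\sum_a\bar L_a$, Jensen's inequality and admissibility bound each moment of $g$ by a constant. Hölder's inequality gives
$$\mathbb E\big[(1+|g|)\mathbf 1_B\big]\le Ce^{-(1+\kappa)\Lambda}. \tag{6}$$

Call an arm $a\ge2$ *close* if $D_a>-\kappa\hat\Delta_2$. Suppose two arms $a$ and $b$ are close, labelled so that $b\ge3$. Then
$$|\xi_a|+|\xi_1|\ge1-\kappa,\qquad |\xi_b|+\beta|\xi_1|\ge1-\kappa.$$
Adding $1-\beta$ times the first inequality to the second gives $\sum_i|\xi_i|\ge(1+4\kappa)(1-\kappa)\ge1+\kappa$. So outside $B$ at most one arm is close.

*Step 2: the reward contributes only polynomial factors.* Outside $B$, the final posterior means are bounded and the posterior variances have order $1/t$. Thus $|g|\le C$ there. We claim that, outside $B$,
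$$\max_aD_a\le-\delta\ \Rightarrow\ g=0,\qquad\qquad\max_aD_a\ge\delta\ \Rightarrow\ g\ge t^{-C}. \tag{7}$$

Suppose first that the posterior mean of some arm $b$ exceeds all the others by at least $\delta_0$. Then $b$ fails to be best with posterior probability at most $ke^{-c\log^2t}$. By Cauchy–Schwarz, $\bar L_b\le Ce^{-c\log^2t}$. For $a\ne b$, we have $R_a\ge\delta_0$ with posterior probability at least $1/2$. Hence $\bar L_a-\bar L_b\ge t^{-C}$. Since at most one arm is close, this proves (7) in case (b). It also proves (7) in case (a) when no arm is close.

It remains to treat case (a) with exactly one close arm $a$. Outside an event of posterior probability $Ce^{-ct}$, every $b\notin\{1,a\}$ has $\theta_b\le\theta_1-\kappa\hat\Delta_2/2$. If $D_a\le0$, arm 1 is best with posterior probability at least $1/2-o(1)$. Monotonicity of $\ell$ then gives
$$\bar L_b-\bar L_1\ge\tfrac13\ell(\kappa\hat\Delta_2/2)-Ce^{-ct}>0,$$
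so no such $b$ is selected.

Let $s\asymp1/t$ be the final posterior variance of $\theta_a-\theta_1$, and let $\phi_s$ be the $\mathcal N(0,s)$ density. For either sign of $D_a$,
$$\bar L_1-\bar L_a=G(D_a)+O(e^{-ct}),\qquad G(D)=\int_0^\infty\ell(z)\big[\phi_s(z-D)-\phi_s(z+D)\big]dz.$$
The function $G$ is odd. For $D\ge0$ the integrand is nonnegative, and restricting it to $z\ge\sqrt s$ gives
$$G(D)\ge\ell(\sqrt s)\,\Phi(-1)\,\big(1-e^{-2D/\sqrt s}\big),$$
where $\Phi$ is the standard normal distribution function. This is at least $t^{-C}$ when $D\ge\delta$, which proves (7).

For the Bayes selection, $g\ge0$ always. For selection by posterior mean in case (a), the same formula gives $g\ge-Ce^{-ct}\mathbf 1\{\max_aD_a\ge0\}$ outside $B$.

*Step 3: the cost of one inefficient pull.* If a plan realizes the counts $l=(l_1,\dots,l_k)$, the total conditional variance of $D_a$ is
$$U(l,a)=q_1(l_1)+q_a(l_a),\qquad q_j(h)=\frac{\sigma_j^2}{T_j}-\frac{\sigma_j^2}{T_j+h}.$$
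Since $m=o(t)$, every increment $q_j(h+1)-q_j(h)$ with $0\le h<m$ lies in $[(1-o(1))v_j,\,v_j]$.

Let $E_i$ be the minimum of $\hat\Delta_a^2/(2U(l,a))$ over $a\ge2$ and over the counts $l$ allowed for plans beginning with $i$. Let $E=\min_iE_i$. For $j\in\{1,a\}$ we have $v_j\le\hat\Delta_a^2/y_j^2$, so $E\ge\Lambda$. Conversely, give all $m$ pulls to an arm attaining $M$. Take $a$ to be that arm, or $a=2$ if it is arm 1. This shows
$$\Lambda\le E\le(1+o(1))\Lambda. \tag{8}$$

We claim that
$$y_i\ge(1+\eta)M\quad\Rightarrow\quad E_i\ge E+c\omega. \tag{9}$$
Let $(l,a)$ attain $E_i$, and put $\bar v=\hat\Delta_a^2/((1+\eta)M^2)$. If $U(l,a)\le m\bar v$, then $E_i\ge(1+\eta)\Lambda$, and (9) follows from (5) and (8).

Otherwise some $j\in\{1,a\}$ has $l_j\ge1$ and $v_j>\bar v$. If $i\in\{1,a\}$, then $v_i\le\bar v/(1+\eta)$. So $j\ne i$ in any case, and the policy must be the adaptive version. Moving one pull from $i$ to $j$ gives the counts of another allowed plan, and increases $U$ by at least
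$$(1-o(1))\bar v-\frac{\bar v}{1+\eta}\ge c\bar v\ge\frac{c\,U(l,a)}m.$$
Hence $E_i\ge(1+c/m)E$, which proves (9).

*Step 4: comparison.* For any plan beginning with $i$, the martingale bound gives $\mathbb P(D_a>-\delta)\le e^{-(1-C\delta)E_i}$. If $y_i\ge(1+\eta)M$, then (5)–(9) yield
$$W_i\le Ce^{-(1-C\delta)E_i}+Ce^{-(1+\kappa)\Lambda}\le Ce^{-E-c\omega}.$$

Now take a nonadaptive plan and an arm $a$ attaining $E$. Under this plan $D_a$ is normal with mean $-\hat\Delta_a$ and variance $\hat\Delta_a^2/(2E)$. Therefore $\mathbb P(D_a\ge\delta)\ge t^{-C}e^{-E-C\delta\Lambda}$. For the Bayes selection, (6) and (7) give
$$\max_jW_j\ge t^{-C}e^{-E-C\delta\Lambda}-Ce^{-(1+\kappa)\Lambda}\ge e^{-E-o(\omega)}.$$
For selection by posterior mean, we must also subtract $Ce^{-ct}\,\mathbb P(\max_aD_a\ge0)\le Ce^{-ct-E}$. This is negligible because $\delta\Lambda=O(1)$ in case (a). Thus $W_i<\max_jW_j$ for large $t$. ∎

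*Proof of Theorem 1.* Suppose $\min_iT_{n,i}/n$ does not tend to zero. Then every arm is pulled infinitely often, and the sample means converge to $\mu$ almost surely. Put
$$F_t=\frac{\max_iT_{t,i}/x_i}{\min_iT_{t,i}/x_i}.$$
There is a finite $F\ge3$ with $F_t\le F$ infinitely often. The inequality $F_t\le F$ implies $\min_iT_{t,i}\ge c_0t$, where $c_0=\min_ix_i/(F\sum_ix_i)$.

Fix $\eta\in(0,1)$ and a sufficiently large $t$ with $F_t\le F$. By Lemma 1, the pulled arm $i$ satisfies
$$T_{t+1,i}/x_i\le(1+2\eta)\min_jT_{t,j}/x_j.$$
So $F_{t+1}\le F$, and by induction the lemma applies in all later rounds. Once every arm has been pulled again, $F_n\le1+2\eta$ holds forever. Hence $F_n\to1$, that is, $T_n/n\to w^{\rm KG}$. The remaining assertions follow from (1) and Proposition 1. ∎

## C Proof of Proposition 2

We will repeatedly use the following *last-pull argument*. Suppose arm $i$ is pulled infinitely often, $F_t$ is nondecreasing, and $T_{t,i}\le(1+o(1))F_t$ along the rounds in which $i$ is pulled. Then the same bound holds along all rounds, as one sees by looking at the most recent pull of $i$.

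The expected gain of the batch for arm $i$ is $W_i=\mathbb E(\sqrt{q_i}\,\xi-\hat\Delta_i)^+$, where $\xi$ is standard normal and
$$\hat\Delta_i=\big|\mu_{t,i}-\max_{j\ne i}\mu_{t,j}\big|,\qquad q_i=\frac{s_it}{T_i+t}\in[s_i/2,\,s_i].$$
The sample means are almost surely bounded. So $W_i$ stays bounded away from zero for an arm pulled finitely often, and tends to zero for an arm pulled infinitely often. Every arm is therefore pulled infinitely often, and $-\log W_i=(1+o(1))\Delta_i^2/(2q_i)$.

When $i$ is pulled, it follows that $T_i/x_i^2\le(2+o(1))T_j/x_j^2$ for all $j$. By the last-pull argument this holds in all rounds. Multiplying by $x_i^2$ and summing over $i$ gives $n\le(2+o(1))N^*T_{n,j}/x_j^2$. Hence $s_{n,1}+s_{n,j}\le(4+o(1))N^*\Delta_j^2/n$ for all $j\ge2$, which means $\rho_n\le4+o(1)$. ∎

## D Proof of Proposition 3

We treat all $\epsilon\ge0$, assuming $d_j=|\Delta_j-\epsilon|>0$ for $j\ge2$. Put
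$$a_j=(\sigma_j/\sigma_1)^{2/3},\qquad z_t=\min_{j\ge2}\frac{d_j^2}{s_{t,1}+s_{t,j}}.$$
Note that $z_t$ is nondecreasing.

**Lemma 2.** *Under iKG-$\epsilon$, almost surely every arm is pulled infinitely often, and for $j\ge2$,*
$$T_j\le(1+o(1))\,a_jT_1,\qquad T_1^3\le(1+o(1))\sum_{l\ge2}(T_l/a_l)^3, \tag{10}$$
$$T_j\le(1+o(1))\,z_t\,\frac{\sigma_j^2+\sigma_1^{4/3}\sigma_j^{2/3}}{d_j^2}. \tag{11}$$

*Proof.* With $Z_j=\hat d_j^2/(2S_j)$,
$$f_j(u)=e^{-Z_j}\Big(1-e^{-Z_ju/(S_j-u)}\Big)\le\frac u{S_j-u}. \tag{12}$$
Since $u_i=s_i/(T_i+1)^2$, the index of an arm pulled infinitely often tends to zero.

Suppose arm $i$ is pulled finitely often. All the sample means converge. Almost surely, no average of finitely many initial samples of arm $i$ differs by $\pm\epsilon$ from the true mean, or from such an average, of another arm. So the quantities $\hat d$ in the index of $i$ eventually stay in a compact subset of $(0,\infty)$. As $s_i$ and $u_i$ are eventually constant, this index stays bounded away from zero, a contradiction.

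Thus eventually $I_t^*=1$, and $\hat d_j\to d_j$ and $Z_j\to\infty$. For $i\in\{1,j\}$ we have $Z_ju_i/S_j=O(u_i/s_i^2)=O(1/T_i)$. Then (12) gives
$$f_j(u_i)=(1+o(1))A_ju_i,\qquad A_j=2Z_j^2e^{-Z_j}/\hat d_j^2. \tag{13}$$

If $j\ge2$ is pulled, then $f_j(u_j)\ge f_j(u_1)$. Since $f_j$ is strictly increasing, $u_j\ge u_1$. If arm 1 is pulled and $J=\max_jA_ju_j$, then
$$J\le(1+o(1))\,u_1\sum_jA_j\le(1+o(1))\,u_1J\sum_j1/u_j.$$
Because $1/u_i=(1+o(1))T_i^3/\sigma_i^2$, the last-pull argument gives (10).

Suppose again that $j\ge2$ is pulled, and let $l\ge2$. Comparison with arms $l$ and 1 gives
$$A_ju_j\ge(1-o(1))A_l\max(u_l,u_1).$$
Here $u_j\le CZ_j^{-3}$ and $\max(u_l,u_1)\ge cZ_l^{-3}$. So $e^{-Z_j}/Z_j\ge ce^{-Z_l}/Z_l$, and hence $Z_j\le Z_l+O(1)$. Therefore
$$d_j^2/S_j\le(1+o(1))\,z_t\quad\text{whenever $j$ is pulled.} \tag{14}$$
By (10), $T_jS_j\le(1+o(1))(\sigma_j^2+\sigma_1^2a_j)$. Multiplying this by (14) and applying the last-pull argument proves (11). ∎

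Taking limits in (10) gives (3). For $k=2$, (3) forces $w_1/w_2=(\sigma_1/\sigma_2)^{2/3}$, which contradicts (2) unless $\sigma_1=\sigma_2$. For $k\ge3$, equal variances and positive $w$, (3) gives
$$w_1\le\Big(\sum_{j\ge2}w_j^3\Big)^{1/3}<\Big(\sum_{j\ge2}w_j^2\Big)^{1/2},$$
which again contradicts (2). In both cases the compact set defined by (3) contains no maximizer of the continuous function $\Gamma$. This proves Proposition 3. ∎

## E Proof of Theorem 2

*Upper bounds.* With $\epsilon=0$ we have $\rho_n=n/(N^*z_n)$. The weighted AM–GM inequality gives $P^{2/3}Q^{1/3}\le\sqrt\gamma\,(P+Q)$ for $P,Q\ge0$. Applying it to the two terms of (4),
$$\sigma_1^{4/3}\sigma_j^{2/3}/\Delta_j^2\le\sqrt\gamma\,(T_1^*)^{2/3}(T_j^*)^{1/3}.$$
By concavity and a second application,
$$\sum_{j\ge2}\frac{\sigma_1^{4/3}\sigma_j^{2/3}}{\Delta_j^2}\le\sqrt\gamma\,K^{2/3}(T_1^*)^{2/3}\Big(\sum_{j\ge2}T_j^*\Big)^{1/3}\le\gamma K^{2/3}N^*.$$
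So (11) gives $\sum_{j\ge2}T_j\le(1+\gamma K^{2/3}+o(1))N^*z_n$. It also gives
$$T_j/a_j\le(1+o(1))\,z_n\,\frac{\sigma_1^{2/3}\sigma_j^{4/3}+\sigma_1^2}{\Delta_j^2}\le(2+o(1))N^*z_n.$$
By (10), $T_1\le(2K^{1/3}+o(1))N^*z_n$. Adding proves the first bound in (a).

With equal variances, (11) gives $\sum_{j\ge2}T_j\le(2+o(1))N^*z_n$, and (10) gives $T_1\le(1+o(1))\sum_{j\ge2}T_j$. This proves the second bound.

*The construction.* Let $\sigma_1=\sigma\ge1$, let $\sigma_j=1$ for $j\ge2$, and put $\alpha=\sigma^{2/3}$. Fix a small $\eta>0$ and numbers $1\le h_2<\dots<h_k\le\sqrt{1+\eta}$. Set $\Delta_j=\lambda h_j$, where $\lambda$ will be large.

Below, $c$ and $C$ depend only on $k$ and $\sigma$. The constants $\zeta$ and $c'$ may also depend on $\eta$ and $h$, but not on $\lambda$. Inequalities hold almost surely for all large $t$.

*Step 1: the competitors have nearly equal counts.* When $j\ge2$ is pulled, (14) gives $S_l\le(1+2\eta)S_j$ for all $l\ge2$. Also $s_1\le Cs_j$ by (10). Hence $s_l\le(1+C\eta)s_j$. The last-pull argument and (10) yield
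$$T_j\le(1+C\eta)T_l,\qquad T_1\ge(1-\eta)\alpha\max_{j\ge2}T_j,\qquad\min_iT_i\ge ct. \tag{15}$$

*Step 2: pulls of arm 1 when no competitors are tied.* Let $Y_{t,j}=(\mu_{t,1}-\mu_{t,j})/\sqrt{s_{t,1}+s_{t,j}}$. Then $Z_j=Y_j^2/2$ and $c\lambda\sqrt t\le Y_j\le C\lambda\sqrt t$. Call a pair of competitors $\{j,l\}$ *tied* in round $t$ if
$$|Y_{t,j}-Y_{t,l}|\le\frac{\zeta}{\lambda\sqrt t}.$$
If no pair is tied, the $Z_j$ are at least $c\zeta$ apart. The factors $Z_j^2/\hat d_j^2$ in (13) have ratios at most $C$. So the arm $j$ with the least $Z_j$ satisfies
$$\sum_{l\ge2}A_l\le(1+Ce^{-c\zeta})A_j\le(1+\eta)A_j,$$
once $\zeta$ is chosen large enough. If arm 1 is pulled in such a round, (13) gives $u_j\le(1+\eta+o(1))u_1$. Therefore
$$T_1\le(1+\eta)\,\alpha\max_{j\ge2}T_j. \tag{16}$$

*Step 3: few pulls of arm 1 occur during ties.* Fix a pair $\{j,l\}$. Call round $\tau$ a *refresh* if it pulls one of the arms $1,j,l$. Given the past and the chosen arm, $Y_{\tau+1,j}-Y_{\tau+1,l}$ is then normal. Its standard deviation $\nu_\tau$ is known before the sample is drawn. With all counts taken at time $\tau+1$, and $S_j=s_1+s_j$,
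$$\nu_\tau=\frac1{T_j\sqrt{S_j}}\ \text{ if $j$ is pulled},\qquad\nu_\tau=\frac\sigma{T_1}\big|S_j^{-1/2}-S_l^{-1/2}\big|\ \text{ if arm 1 is pulled},$$
and symmetrically for $l$.

The first expression is at least $c/\sqrt\tau$ by (15). For the second, a tie at time $\tau+1$ implies $Y_j/Y_l=1+o(1)$. Then $S_j^{-1/2}/S_l^{-1/2}=h_l/h_j+o(1)$, which is bounded away from 1. So for some $c'>0$, all but finitely many refreshes that end in a tie have $\nu_\tau\ge c'/\sqrt\tau$.

Let $H_\tau$ be the event that round $\tau$ is a refresh, has $\nu_\tau\ge c'/\sqrt\tau$, and ends in a tie. Bounding the normal density gives
$$\mathbb P(H_\tau\mid\text{past})\le\frac{\zeta}{c'\lambda}.$$
By the strong law for bounded martingale differences, at most $(\zeta/(c'\lambda)+o(1))n$ refreshes before round $n$ end in a tie.

Charge each pull of arm 1 made while $\{j,l\}$ is tied to the preceding refresh. That refresh ended in a tie, because $Y_j$ and $Y_l$ have not changed since and the threshold decreases with time. No refresh is charged twice, because every pull of arm 1 is itself a refresh. Summing over pairs, arm 1 is pulled during ties at most $(K^2\zeta/(c'\lambda)+o(1))n$ times.

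*Step 4: the limiting allocation.* Apply (16) at the last pull of arm 1 made with no pair tied. If there are only finitely many such pulls, they contribute $O(1)$ instead. With Step 3, this gives
$$T_{n,1}\le(1+\eta)\alpha\max_{j\ge2}T_{n,j}+\Big(\frac{K^2\zeta}{c'\lambda}+o(1)\Big)n.$$
Choose $\lambda$ so large that, by (15), the right side is at most $(1+2\eta)\alpha\max_{j\ge2}T_{n,j}$. Then every limit point of $T_n/n$ agrees with $(\alpha,1,\dots,1)/(\alpha+K)$ up to factors $1\pm C\eta$. Hence
$$\limsup_n\Gamma(T_n/n)\le\frac{(1+C\eta)\lambda^2}{2(\sigma^{4/3}+1)(\sigma^{2/3}+K)}. \tag{17}$$
The allocation proportional to $(\sigma\sqrt K,1,\dots,1)$ and the formula for $w^{\rm KG}$ give, respectively,
$$\Gamma^*\ge\frac{\lambda^2}{2(\sigma+\sqrt K)^2},\qquad\Gamma^{\rm KG}\ge\frac{(1-C\eta)\lambda^2}{2(\sigma+1)(\sigma+K)}.$$

For (b), take $\sigma=2\sqrt K$. Then
$$\frac{(\sigma^{4/3}+1)(\sigma^{2/3}+K)}{(\sigma+\sqrt K)^2}>\frac{\sigma^{4/3}}9=\gamma K^{2/3}.$$
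For (c), take $\sigma=K$. Then
$$\frac{(\sigma^{4/3}+1)(\sigma^{2/3}+K)}{(\sigma+1)(\sigma+K)}>\frac{K^{1/3}}2.$$
Both inequalities are strict, so (17) proves the claims for small enough $\eta$. ∎

## F Proof of Proposition 4

(a) All three arms are good, with $d_2=1-\delta$ and $d_3=\delta$. We have $z_n\le\delta^2/(s_1+s_3)\le\delta^2n/4$. So (11) gives, for large $n$,
$$T_{n,2}\le(1+o(1))\frac{\delta^2n}{2(1-\delta)^2}\le\delta^2n.$$
On the event $\theta_2-\theta_3\ge1$, arm 3 is not good. The posterior mean of $\theta_2-\theta_3$ tends to $1-2\delta$, and its variance is at least $1/(\delta^2n)$. The rate of iKG-$\epsilon$ is therefore at most $(2\delta)^2\delta^2/2=2\delta^4$.

Under equal allocation, an error requires $\theta_i-\theta_j\ge1$ for some pair. Each difference has limiting mean at most $1-\delta$ and variance $(6+o(1))/n$. The rate is at least $\delta^2/12$.

(b) The term $j=3$ gives $\Gamma^\epsilon\le(2\delta)^2/(2\sigma_1^2)=2\delta^4$. The good set is $\{1,2\}$. It is also the good set of $\theta$ whenever $|\theta_1-\theta_2|<1$ and $\theta_2-\theta_3>1$. Under equal allocation, the posterior probabilities that these two conditions fail have rates
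$$\frac{(1-\delta)^2\delta^2}{6(1+\delta^2)}\qquad\text{and}\qquad\frac{\delta^2}{12}.$$
For $\delta\le1/4$, both are at least $\delta^2/12$. ∎
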